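\documentclass[twoside,english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\begin{document}

\title{The Exact Distortion Exponents of a Large Network of Independently Firing Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a network of $M$ nodes can encode its
input in $n$ independent firing events, when $n$ is fixed, $M$ is large, and
the firing probabilities are unrestricted. For any regular $d$-dimensional
input, such as the torus generated by $d$ independent phase sensors, the least
mean squared error is $M^{-\gamma}$ up to a power of $\log M$, and $\gamma$ is
found in closed form for every $n$ and $d$. Outside explicitly given
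exceptional cases the result holds up to a constant factor. For instance, 5
firing events encode a 2-torus with an error of order exactly $M^{-8/5}$. All
the exponents that a single network can attain simultaneously for
$1,2,\dots,n$ events are also found. They are attained by a convolution of
rank-metric codes, and the matching lower bound is derived from a folded Markov
chain.
\end{abstract}

\section{Theory}

\subsection{Neural Network Model}

The network is the multiple firing model of Luttrell \cite{Sensors}. An
\emph{encoder} is any measurable family of probabilities $\Pr(y|\x)$ on the
nodes $y=1,\dots,M$. In response to an input $\x$, the firing events
$y_1,\dots,y_n$ are drawn independently from $\Pr(y|\x)$, so a node may fire
more than once.

The input is assumed throughout to be \emph{regular of dimension $d$}, where
$d$ is a positive integer. This means that its distribution $\mu$ has compact
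support $\Omega$ in a Euclidean space, scaled to have diameter at most 1, and
that balls satisfy
\begin{equation}
c\rho^d\le\mu\bigl(B(\x,\rho)\bigr)\le C\rho^d
\qquad(\x\in\Omega,\ 0<\rho\le1).
\label{Eq:Regular}
\end{equation}
The uniform distribution on a product of $d$ circles is an example, as is any
continuous positive density on a compact smooth $d$-dimensional submanifold.

The letters $c$ and $C$ denote positive constants which may change from line to
line. They, and the constants in $O(\cdot)$, may depend on $n$ and $\mu$ but
not on $M$. Angle brackets denote averages, $\log$ has base 2, and
$v_+=\max(v,0)$. Write
\[
a=\frac2d,\qquad L=\log M,\qquad H_k=1+\frac12+\cdots+\frac1k .
\]

\subsection{Probabilistic Encoder/Decoder}

In a folded Markov chain \cite{FMC} the input $\x$ produces
$\y=(y_1,\dots,y_m)$, and a reconstruction $\x'$ is then drawn from the
posterior distribution of the input given $\y$. The distortion after $m$ events
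is
\begin{equation}
D^{(m)}\equiv\bigl\langle\norm{\x-\x'}^2\bigr\rangle
=2\min_{\hat\x(\cdot)}\bigl\langle\norm{\x-\hat\x(\y)}^2\bigr\rangle .
\label{Eq:Objective}
\end{equation}
It is non-increasing in $m$, and it does not depend on whether the order of
firing is observed.

The objective function posed in \cite{Sensors} is $D^{(n)}$. That paper
replaces it by an upper bound $D_1+D_2$, and compares 3 candidate encoders of a
2-torus. The later analyses \cite{Torus,SVQ} work with the same upper bound.
The purpose here is to minimise $D^{(n)}$ itself over all encoders.

For $n=1$ this is vector quantisation, where the minimum has order $M^{-a}$
\cite{Zador}. For $n>1$ there is a conflict. If an input activates many nodes
then each event says little about it, and if it activates few then the events
are liable to repeat one another. The resulting rare but large errors control
the answer. Such errors are familiar from studies of population codes with
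prescribed families of tuning curves \cite{Bethge,Kim}, and codes with several
scales are known to be far more precise than single-peaked ones \cite{Grid}.
Those studies do not give the optimum over all tuning curves.

\subsection{The Minimum Distortion}

Define
\begin{equation}
K=\max\left(1,\left\lfloor\frac{n+1}{1+a}\right\rfloor\right),
\qquad
\theta=\min\left(1,\frac{n-K}{aK}\right),
\label{Eq:K}
\end{equation}
so that $1\le K\le n$, and define
\begin{equation}
\Gamma_0=a,\qquad
\Gamma_j=\frac{n-j}{1+\theta+(H_K-H_j)/a}\quad(1\le j<K),\qquad
\gamma=\max_{0\le j<K}\Gamma_j .
\label{Eq:Gamma}
\end{equation}

\begin{theorem}\label{Thm:Main}
Let the input be regular of dimension $d$, and fix $n\ge1$. For all $M\ge2$
the infimum over encoders with $M$ nodes satisfies
\[
c\,M^{-\gamma}(\log M)^{-C}\le\inf D^{(n)}\le C\,M^{-\gamma}.
\]
If $d+2$ does not divide $2n$, and the maximum in equation \ref{Eq:Gamma} is
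attained at only one $j$, then
\[
c\,M^{-\gamma}\le\inf D^{(n)}\le C\,M^{-\gamma}.
\]
\end{theorem}

Some values of $\gamma$ are listed in section \ref{Sect:Examples}. Whether a
logarithmic factor really occurs in the exceptional cases is not decided here.

\subsection{Variable Number of Firing Events}

A network may have to be read out before all $n$ events have occurred. Call a
non-negative vector $(\gamma_1,\dots,\gamma_n)$ \emph{attainable} if there is a
sequence of encoders, with $M\to\infty$, for which
$D^{(m)}\le M^{-\gamma_m+o(1)}$ for every $m=1,\dots,n$. For non-negative
numbers $\sigma,q_1,\dots,q_n$ and $1\le k\le m\le n$ define
\begin{equation}
E_{k,m}\equiv a\sum_{i\le k}i\,q_i+(m-k)\min\Bigl(\sigma,\sum_{i>k}q_i\Bigr).
\label{Eq:E}
\end{equation}

\begin{theorem}\label{Thm:Region}
Let the input be regular of dimension $d$. The vector
$(\gamma_1,\dots,\gamma_n)$ is attainable if and only if there are
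$\sigma,q_1,\dots,q_n\ge0$ such that
\[
\sigma+q_1+\cdots+q_n=1
\qquad\text{and}\qquad
\gamma_m\le E_{k,m}\quad(1\le k\le m\le n).
\]
\end{theorem}

In the encoder of section \ref{Sect:Encoder} each input activates about
$M^\sigma$ nodes, and a fraction $q_i$ of the bits in a node's index carries
information that takes $i$ events to read. The first term of $E_{k,m}$ measures
the resolution obtained from $k$ events. The second measures how unlikely it is
that the other $m-k$ events fail to improve on it.

\subsection{Properties of Optimal Encoders}

List the nodes in decreasing order of $\Pr(y|\x)$, breaking ties by index, and
let $\operatorname{pos}(y|\x)$ be the position of node $y$ in this list. The
position of the node that fires measures how many nodes are effectively active.

\begin{theorem}\label{Thm:Structure}
In the setting of theorem \ref{Thm:Main}, suppose that the maximum in equation
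\ref{Eq:Gamma} is attained at only one $j$, and that $j\ge1$. Put
$\sigma_*=\gamma/(n-j)$. Let $R\ge2$, and if $d+2$ divides $2n$ let also
$R\ge\log M$. Then every encoder with $D^{(n)}\le RM^{-\gamma}$ satisfies
\begin{align}
\Pr\bigl(\left|\log\operatorname{pos}(y|\x)-\sigma_*L\right|>\lambda\bigr)
&\le CR\,2^{-c\lambda} &&(\lambda\ge0),\label{Eq:Sparse}\\
D^{(k)}&\ge R^{-C}M^{-(k-j)_+\sigma_*} &&(1\le k<K),\label{Eq:Cliff}
\end{align}
with constants that do not depend on $R$ or on the encoder.
\end{theorem}

Under these hypotheses the objective function therefore fixes the sparseness of
the code, at about $M^{\sigma_*}$ active nodes. It also forces the receptive
fields to be widely spread, because $j$ events still leave a distortion of at
least $R^{-C}$.

\subsection{Comparison of $D^{(n)}$ with $D_1+D_2$}

The terms of the upper bound in \cite{Sensors} satisfy $D_1\ge D^{(1)}/n$ and
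$D_2\ge0$, and a vector quantiser makes their sum $O(M^{-a})$. So the minimum
of $D_1+D_2$ has order $M^{-a}$ for every $n$. Encoders which reach this order
have $\gamma_1=a$. Theorem \ref{Thm:Region} then forces $q_1=1$, so their true
distortion is $D^{(n)}=M^{-a+o(1)}$. Conversely, an encoder covered by theorem
\ref{Thm:Structure} has $D_1+D_2\ge R^{-C}$. If $R$ is bounded, the upper bound
does not even tend to zero for such encoders.

\section{An Optimal Encoder}
\label{Sect:Encoder}

This section proves the upper bound in theorem \ref{Thm:Main} and the ``if''
part of theorem \ref{Thm:Region}.

The input is written as a sequence of layers of decreasing importance, as in
priority encoding transmission \cite{PET} and its use for multiple descriptions
\cite{TMD}. The losses due to the layers are balanced against each other, as
for fading channels \cite{Gunduz}. The usual method would protect each layer by
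a Reed--Solomon code. This needs an alphabet for that layer as large as the
number of active nodes, and the optimal layers are often too thin to allow it.

Instead, the layers will be Delsarte--Gabidulin codes \cite{Delsarte,Gabidulin},
and they will be convolved with one another. Graphs of such codewords were used
for network coding in \cite{KK}. Rank-metric codes have also been used for
priority encoding \cite{Silva}, in convolutional form \cite{Wachter}, and over
finite rings \cite{Kamche}. The property needed here is lemma
\ref{Lem:Exposed}, by which a thin layer can be as reliable as a thick one.

\subsection{The Model}

Fix rational parameters $\sigma=w/Z$ and $q_k=p_k/Z$, where $w$ and the $p_k$
are non-negative integers with sum $Z\ge1$. Constants in this section may
depend on them. Put $r=\lfloor L/Z\rfloor$. Since $D^{(m)}\le1$, bounded $M$
can be absorbed in the constants, so assume $r\ge1$. Let $F$ be the field with
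$2^r$ elements.

There are $Q=p_2+\cdots+p_n$ layers, numbered $g=0,\dots,Q-1$. Their
\emph{thresholds} $\kappa_0\le\cdots\le\kappa_{Q-1}$ take the value $k$ exactly
$p_k$ times, for $k=2,\dots,n$. Each input is given a label
$(e,f_0,\dots,f_{Q-1})$, where $e\in F^{p_1}$ and
\begin{equation}
f_g(\beta)=\sum_{i=0}^{\kappa_g-1}f_{g,i}\,\beta^{2^i},\qquad f_{g,i}\in F .
\end{equation}
Each $f_g$ is an $\mathbb F_2$-linear map of $F$. If its coefficients are not
all zero then it has at most $2^{\kappa_g-1}$ roots, so its kernel has
dimension at most $\kappa_g-1$.

The labels are assigned by repeated subdivision. By equation \ref{Eq:Regular},
a subset of $\Omega$ of diameter at most $\rho$ contains at most
$C(\rho/\rho')^d$ points that are $\rho'$ apart, for $\rho'\le\rho$. It can
therefore be split into at most $P$ pieces of diameter at most
$C\rho P^{-1/d}$, for any integer $P\ge1$. Split $\Omega$ into pieces indexed
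by $e$, split each of these into pieces indexed by $f_0$, and so on. Two inputs
that share $e,f_0,\dots,f_{g-1}$ then have squared distance at most
\begin{equation}
C\,2^{-raJ_g},\qquad J_g\equiv p_1+\kappa_0+\cdots+\kappa_{g-1}
\qquad(0\le g\le Q).
\label{Eq:Cell}
\end{equation}

The nodes are the triples $(e,\alpha,b)\in F^{p_1}\times F^w\times F^Q$, of
which there are $2^{rZ}\le M$. To generate an event, take $e$ from the label of
$\x$, draw $\alpha=(\alpha_0,\dots,\alpha_{w-1})$ uniformly, and set
\begin{equation}
b_g=\sum_{i=0}^{\min(g,w-1)}f_{g-i}(\alpha_i)\qquad(0\le g<Q).
\label{Eq:Convolution}
\end{equation}
Thus $\Pr(y|\x)$ is uniform on $2^{rw}$ nodes. The decoder returns any point of
$\Omega$ whose label is consistent with all the events observed.

\subsection{Reconstruction Error}

Suppose that $m$ events are observed, with values
$\alpha^{(1)},\dots,\alpha^{(m)}$ of $\alpha$. Call layer $g$ \emph{exposed} if
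there are polynomials of the permitted form, with $f_0=\cdots=f_{g-1}=0$ and
$f_g\ne0$, for which equation \ref{Eq:Convolution} gives $b=0$ at all $m$
values of $\alpha$. The true and decoded labels have the same $e$. By
linearity, the first layer at which they differ must be exposed.

\begin{lemma}\label{Lem:Exposed}
If $\kappa_g\le m$, then layer $g$ is exposed with probability at most
\[
C\,2^{-r(m-\kappa_g+1)\min(w,Q-g)} .
\]
\end{lemma}

The proof is in appendix \ref{App:Exposed}. Let $g_k=p_2+\cdots+p_k$ be the
number of layers with threshold at most $k$, so $g_1=0$. The lemma and equation
\ref{Eq:Cell} give
\[
D^{(m)}\le C\,2^{-raJ_{g_m}}+C\sum_{g<g_m}2^{-r\psi_g},\qquad
\psi_g\equiv aJ_g+(m-\kappa_g+1)\min(w,Q-g).
\]
In the first term $aJ_{g_m}=ZE_{m,m}$. A layer with threshold $k+1\le m$ has
$g=g_k+h$ with $0\le h<p_{k+1}$, and
\[
\psi_g=a\bigl(J_{g_k}+(k+1)h\bigr)+(m-k)\min(w,Q-g_k-h).
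\]
The right hand side is concave in $h$. It equals $ZE_{k,m}$ at $h=0$, and it is
at least $ZE_{k+1,m}$ at $h=p_{k+1}$. Since $2^{rZ}\ge2^{-Z}M$, it follows that
\begin{equation}
D^{(m)}\le C\,M^{-\min_{k\le m}E_{k,m}}\qquad(1\le m\le n).
\label{Eq:Achieve}
\end{equation}
The $E_{k,m}$ are continuous in the parameters. Approximating real parameters
by rational ones, sufficiently slowly as $M\to\infty$, proves the ``if'' part
of theorem \ref{Thm:Region}.

\subsection{Optimisation}

The choice $q_1=1$ attains $\Gamma_0$. Now let $1\le j<K$. Since $K\ge2$,
equation \ref{Eq:K} gives
\begin{equation}
aK\le n-K+1,\qquad n-K<a(K+1).
\label{Eq:KBounds}
\end{equation}
Ignoring normalisation for the moment, take $\sigma=1$, take $q_k=1/(ak)$ for
$j<k\le K$, and set the other $q_k$ to zero. Then add $\theta$ to one of the
$q_k$, as follows.
\begin{enumerate}
\item If $n-K\ge aK$, then $\theta=1$, and it is added to $q_{K+1}$. For
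$k\le K$ this gives $E_{k,n}=(k-j)_++n-k$. For $k>K$ it gives
$E_{k,n}=K-j+a(K+1)$.
\item If $n-K<aK$, then $\theta$ is added to $q_K$, which becomes
$(n-K+1)/(aK)\ge1$. For $k<K$ this gives $E_{k,n}=(k-j)_++n-k$. For $k\ge K$ it
gives $E_{k,n}=n-j$.
\end{enumerate}
In both cases every $E_{k,n}$ is at least $n-j$. The parameters are rational,
and their sum is $1+\theta+(H_K-H_j)/a$. Dividing them by this sum and using
equation \ref{Eq:Achieve} gives $D^{(n)}\le CM^{-\Gamma_j}$. This proves the
upper bound in theorem \ref{Thm:Main}.

\section{A Lower Bound for Every Encoder}

\subsection{Reduction to Flat Encoders}

A \emph{flat encoder of width $s$} assigns to each input a set $S(\x)$ of $2^s$
nodes, which fire with equal probability. Its input distribution $\nu$ is
supported in $\Omega$, and is required only to satisfy
\begin{equation}
\nu\bigl(B(\x,\rho)\bigr)\le A\rho^d\quad\text{for all balls},
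\label{Eq:Frostman}
\end{equation}
for some $A\ge2$. Write its distortion after $m$ events as $2^{-G_m}$. Then
$0\le G_m<\infty$, because $\Omega$ has diameter at most 1 and $\nu$ has no
atoms.

Every encoder contains flat ones. For an integer $0\le s\le L$, let $S(\x)$
consist of the nodes in the first $2^s$ positions. Let $\phi_s(\x)\le1$ be
$2^s$ times the probability of the node in position $2^s$, and put
$\pi_s=\int\phi_s\,d\mu$. Then
\begin{equation}
\Pr\bigl(2^s\le\operatorname{pos}(y|\x)<2^{s+1}\bigr)\le\pi_s,
\qquad\text{so}\qquad\sum_s\pi_s\ge1 .
\label{Eq:Pi}
\end{equation}
If $\pi_s>0$, let $\nu$ have density proportional to $\phi_s^n$ with respect to
$\mu$. The normalising constant is at least $\pi_s^n$ by Jensen's inequality.
Also $\Pr(y|\x)\ge2^{-s}\phi_s(\x)$ on $S(\x)$. So for $m\le n$ the joint
distribution of $(\x,y_1,\dots,y_m)$ is at least $\pi_s^n$ times that of the
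flat encoder. The second form of equation \ref{Eq:Objective}, together with
equation \ref{Eq:Regular}, shows that this flat encoder has
\begin{equation}
G_m\ge-\log D^{(m)}-n\log\frac1{\pi_s},\qquad A=C\pi_s^{-n}.
\label{Eq:Reduction}
\end{equation}

\subsection{The Number of Nodes Required}

For a flat encoder define
\begin{equation}
\tau_k(u)\equiv\frac1a\max_{k\le m\le n}\bigl(G_m-(m-k)u\bigr).
\label{Eq:Tau}
\end{equation}
This is non-increasing in $u$, and $\tau_k(u)\ge G_k/a\ge0$. Let $\chi=1$ if
$n-K=aK$, and $\chi=0$ otherwise. If $\chi=1$ then $K=n-2n/(d+2)$, so $d+2$
divides $2n$.

\begin{lemma}\label{Lem:Budget}
For any flat encoder of width $s$ there are $u_1,\dots,u_n\in[0,s]$ such that,
with $t_k=\tau_k(u_k)$,
\begin{equation}
s+u_k+\frac{t_k}{k}+\sum_{i<k}\frac{t_i}{i(i+1)}
\le L+C\log A+\log(s+1)\qquad(1\le k\le n).
\label{Eq:BudgetAll}
\end{equation}
Furthermore,
\begin{equation}
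s+\sum_{k<K}\frac{\tau_k(s)}{k(k+1)}+\frac{G_n-(n-K-aK)_+\,s}{aK}
\le L+C\log A+\chi\log(s+1).
\label{Eq:BudgetSharp}
\end{equation}
Here $C$ depends only on $n$, $d$ and $\dim\x$.
\end{lemma}

This is proved in appendix \ref{App:Budget}. Equation \ref{Eq:BudgetAll} gives
the ``only if'' part of theorem \ref{Thm:Region} (see appendix
\ref{App:Region}). The remaining results follow from equation
\ref{Eq:BudgetSharp}.

\subsection{Minimisation over the Width}

Define
\begin{equation}
\Phi(s,G)\equiv s+\sum_{k<K}\frac{(G-(n-k)s)_+}{a\,k(k+1)}
+\frac{G-(n-K-aK)_+\,s}{aK}.
\end{equation}
The left hand side of equation \ref{Eq:BudgetSharp} is at least $\Phi(s,G_n)$.
The function $\Phi$ is convex, piecewise linear and positively homogeneous, and
its slope in $G$ lies between $1/(aK)$ and $1/a$.

Consider $\Phi(s,1)$ for $s\ge0$. Its value at $s=0$ is $1/\Gamma_0$. Its
corners are at $s=1/(n-j)$ for $1\le j<K$. The identity
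\[
\sum_{k=j}^{K-1}\frac{k-j}{k(k+1)}=H_K-H_j-\frac{K-j}{K}
\]
gives $\Phi(1,n-j)=1+\theta+(H_K-H_j)/a$, so the value at the $j$th corner is
$1/\Gamma_j$. The final slope is $1-(n-K-aK)_+/(aK)$. This is positive, because
$n-K<a(K+1)\le2aK$ (which also holds when $K=1$). Hence the minimum of
$\Phi(s,1)$ is $1/\gamma$.

Choose $j$ with $\Gamma_j=\gamma$. Put $\sigma_*=\gamma/(n-j)$ if $j\ge1$, and
$\sigma_*=0$ if $j=0$. By homogeneity,
\begin{equation}
\Phi(\sigma_*L,\gamma L)=L,\qquad
\Phi(s,\gamma L)\ge L+\eta\left|s-\sigma_*L\right|,
\label{Eq:PhiMin}
\end{equation}
where $\eta\ge0$ is a constant, which can be taken positive if $j$ is unique.

Now take any encoder, and write $D^{(n)}=2^{-\zeta}M^{-\gamma}$. Equations
\ref{Eq:Reduction} and \ref{Eq:BudgetSharp} show that whenever $\pi_s>0$,
\begin{equation}
\Phi(s,\gamma L+\zeta)\le L+C\log\frac2{\pi_s}+\chi\log(s+1).
\label{Eq:Master}
\end{equation}
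If $\zeta\ge0$, equation \ref{Eq:PhiMin} turns this into
\[
\frac{\zeta}{aK}+\eta\left|s-\sigma_*L\right|
\le C\log\frac2{\pi_s}+\chi\log(s+1).
\]
By equation \ref{Eq:Pi} some $s$ has $\pi_s\ge1/(L+1)$, so
$\zeta\le C\log(L+1)$. If $\chi=0$ and $\eta>0$, the same inequality gives
$\pi_s\le2\cdot2^{-c\zeta-c|s-\sigma_*L|}$ for every $s$. Summing over $s$ gives
$1\le C2^{-c\zeta}$, so $\zeta\le C$. This completes the proof of theorem
\ref{Thm:Main}.

\subsection{Encoders Close to the Minimum}

Under the hypotheses of theorem \ref{Thm:Structure}, $\eta>0$,
$\zeta\ge-\log R$ and $\chi\log(s+1)\le2\log R$. Equations \ref{Eq:PhiMin} and
\ref{Eq:Master} then give $\eta|s-\sigma_*L|\le C\log(R/\pi_s)$, that is,
\begin{equation}
\pi_s\le R\,2^{-c|s-\sigma_*L|}.
\label{Eq:PiTail}
\end{equation}
Summing this and using equation \ref{Eq:Pi} proves equation \ref{Eq:Sparse}.

By equation \ref{Eq:PiTail}, the widths with $|s-\sigma_*L|>C\log R$ contribute
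at most $\frac12$ to $\sum_s\pi_s$. So some $s=\sigma_*L+O(\log R)$ has
$\pi_s\ge c/\log R$. Its flat encoder has $\log A=O(\log R)$ and
$G_n\ge\gamma L-O(\log R)$. Each term on the left of equation
\ref{Eq:BudgetSharp} is therefore at least the corresponding term of
$\Phi(\sigma_*L,\gamma L)$, less $O(\log R)$. Those terms already sum to $L$, so
none of them can be exceeded by more than $O(\log R)$. For $k<K$ this means
\[
G_k\le a\,\tau_k(s)\le(k-j)_+\,\sigma_*L+O(\log R).
\]
Equation \ref{Eq:Reduction} now gives equation \ref{Eq:Cliff}, which completes
the proof of theorem \ref{Thm:Structure}.

\section{Examples}
\label{Sect:Examples}

\subsection{Values of the Exponent}

Equation \ref{Eq:Gamma} gives the following values of $\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cccccccc|c}
$n$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & $\lim\gamma/n$\\ \hline
$d=1$ & 2 & 2 & 2 & 2 & 2 & $\frac{20}9$ & $\frac83$ & $\frac{28}9$ & $0.355\dots$\\
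$d=2$ & 1 & 1 & 1 & $\frac65$ & $\frac85$ & $\frac{30}{17}$ & $\frac{15}7$ & $\frac{72}{31}$ & $0.279\dots$\\
$d=3$ & $\frac23$ & $\frac23$ & $\frac45$ & $\frac{12}{11}$ & $\frac{16}{13}$ & $\frac{32}{21}$ & $\frac{40}{23}$ & $\frac{80}{41}$ & $0.231\dots$
\end{tabular}
\end{center}
To obtain the last column, note that $K/n\to1/(1+a)$ and $\theta\to1$ as
$n\to\infty$. With $\xi=n/j$, the ratio $\Gamma_j/n$ approaches
\[
\frac{1-1/\xi}{2+a^{-1}\ln\bigl(\xi/(1+a)\bigr)}
\]
uniformly for bounded $\xi$, and it is $O(1/\ln\xi)$ for large $\xi$.
Maximising over $\xi\ge1+a$ gives $\gamma/n\to a/\xi_*$, where $\xi_*>1$ solves
$\xi_*-\ln\xi_*=1+2a-\ln(1+a)$. This limit is taken after $M\to\infty$; the
theorems do not cover an $n$ that grows with $M$.

\subsection{Two Sensors and Five Firing Events}

Consider the 2-torus of \cite{Sensors} with $n=5$. Of the 3 encoders compared
there, the one attached to a single circle ignores the other sensor. The one
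with half of its nodes attached to each circle misses a given sensor with
probability $2^{-5}$. So for both of these the distortion stays bounded away
from zero as $M$ grows. The one whose nodes are attached to both circles has
distortion of order $M^{-1}$.

Here $K=3$ and $(\Gamma_0,\Gamma_1,\Gamma_2)=(1,\frac85,\frac32)$, and 4 does
not divide 10. So the minimum distortion has order exactly $M^{-8/5}$, and
theorem \ref{Thm:Structure} applies with $\sigma_*=\frac25$. The encoder of
section \ref{Sect:Encoder} has thresholds $(2,3,3)$ and $2^{5r}$ nodes. It
labels the input by $8r$ bits, and fires the node
\[
\bigl(\alpha_0,\ \alpha_1,\ f_0(\alpha_0),\ f_1(\alpha_0)+f_0(\alpha_1),\
f_2(\alpha_0)+f_1(\alpha_1)\bigr)
\]
for uniformly random $\alpha_0,\alpha_1\in F$. Up to constants, the 3 layers
are exposed with probabilities at most $2^{-8r}$, $2^{-6r}$ and $2^{-3r}$, and
the corresponding squared errors are at most $1$, $2^{-2r}$ and $2^{-5r}$. Each
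product equals the quantisation error $2^{-8r}$.

The lower bounds of this paper apply to every independently firing network in
\cite{Sensors}, including those with leakage or partitioned normalisation. The
optimal encoder, however, has scattered receptive fields, and no claim is made
that sigmoidal nodes can realise it or that gradient descent will find it.

\appendix

\section{Probability that a Layer is Exposed}
\label{App:Exposed}

This appendix proves lemma \ref{Lem:Exposed}. Put $\kappa=\kappa_g$ and
$\ell=\min(w,Q-g)$. There is nothing to prove if $\ell=0$. Otherwise regard
$V=F[X]/(X^\ell)$ as a module over the ring
$\mathcal R=\mathbb F_2[X]/(X^\ell)$, and associate with each $\alpha$ the
element $\bar\alpha=\sum_{i<\ell}\alpha_iX^i$. The elements
$\bar\alpha^{(1)},\dots,\bar\alpha^{(m)}$ are independent and uniform on $V$,
which has $2^{r\ell}$ members. Let $W$ be the submodule that they generate.

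Suppose that $f_0,\dots,f_{Q-1}$ expose layer $g$. Let each $f_i$ act on $V$
coefficient by coefficient, and define the $\mathcal R$-linear map
\[
\Lambda=f_g+Xf_{g+1}+\cdots+X^{\ell-1}f_{g+\ell-1}.
\]
For $h<\ell$ the coefficient of $X^h$ in $\Lambda\bar\alpha$ is
$\sum_{i\le h}f_{g+h-i}(\alpha_i)$. This equals $b_{g+h}$, because the layers
before $g$ vanish and $h<w$. Hence $\Lambda W=0$.

An element of $W$ that is annihilated by $X$ has the form $X^{\ell-1}\beta$ with
$\beta\in F$. Applying $\Lambda$ shows that $f_g(\beta)=0$. So multiplication
by $X$ on $W$ has a kernel of dimension at most $\kappa-1$ over $\mathbb F_2$,
and therefore
\[
\dim_{\mathbb F_2}W/XW\le\kappa-1 .
\]
Some $\kappa-1$ of the $\bar\alpha^{(i)}$ must then span $W/XW$. If $W'$ is the
submodule that these generate, then $W=W'+XW$, and iterating gives
$W=W'+X^\ell W=W'$.

Thus exposure implies that $m-\kappa+1$ of the $\bar\alpha^{(i)}$ lie in the
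submodule generated by the other $\kappa-1$. This event no longer refers to the
polynomials. The submodule has at most
$|\mathcal R|^{\kappa-1}=2^{\ell(\kappa-1)}$ members, so the event has
probability at most
\[
\binom m{\kappa-1}\left(2^{\ell(\kappa-1)}\,2^{-r\ell}\right)^{m-\kappa+1}.
\]
Since $\ell$, $\kappa$ and $m$ do not depend on $r$, this proves the lemma.
\qed

\section{Counting Bound for Flat Encoders}
\label{App:Budget}

This appendix proves lemma \ref{Lem:Budget}. Define
\[
\varepsilon_1=0,\qquad
\varepsilon_{k+1}=(k+1)\bigl(2\varepsilon_k+(2n+2)\delta\bigr)+\delta,
\]
and fix $\delta>0$, depending only on $n$, so that
$\varepsilon_k+(n+2)\delta\le\frac12$ for all $k\le n$.

Consider the folded Markov chain $\x\to\y\to\x'$ of the flat encoder with $k$
events. Define the overlap
\[
\omega=2^{-s}\left|S(\x)\cap S(\x')\right|,\qquad
U=\left\lceil\log(1/\omega)\right\rceil .
\]
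Both sets contain $y_1$, so $U\in\{0,\dots,s\}$, and
$2^{-U}\le\omega<2^{1-U}$. Also define the radius
\[
\rho_k(u)=(2/\delta)^{1/2}\,2^{-\tau_k(u)/d},
\]
which is non-decreasing in $u$. Finally, call a set $T$ of $k$-tuples of nodes a
\emph{$(k,v)$-cover} if $|T|\le2^{k(s+v)}$ and
$\Pr(\y\notin T)\le\varepsilon_k$. The set of all nodes is a $(1,L-s)$-cover.

\subsection{A Large Overlap Forces a Small Distance}

Let $k\le m\le n$, and let $\hat\x$ be the optimal decoder for $m$ events. The
pairs $(\x,\y)$ and $(\x',\y)$ have the same distribution, so
\begin{align*}
2^{-G_m}=2^{-s(m-k)}\Bigl\langle
&\sum_{\z\in S(\x)^{m-k}}\norm{\x-\hat\x(\y,\z)}^2\\
&+\sum_{\z\in S(\x')^{m-k}}\norm{\x'-\hat\x(\y,\z)}^2\Bigr\rangle .
\end{align*}
There are $(2^s\omega)^{m-k}$ tuples $\z$ common to both sums, and each
contributes at least $\frac12\norm{\x-\x'}^2$. Hence
\[
\bigl\langle\omega^{m-k}\norm{\x-\x'}^2\bigr\rangle\le2\cdot2^{-G_m}.
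\]
By Markov's inequality, $\norm{\x-\x'}^2\le(2/\delta)2^{-G_m+(m-k)U}$ with
probability at least $1-\delta$. Taking all $m$ together gives
\begin{equation}
\Pr\bigl(\norm{\x-\x'}>\rho_k(U)\bigr)\le n\delta .
\label{Eq:Close}
\end{equation}

\subsection{A Small Cover Restricts the Overlap}

If a $(k,v)$-cover $T$ exists, then every $I\subseteq\{0,\dots,s\}$ satisfies
\begin{equation}
\Pr(U\in I)\le\varepsilon_k+(n+1)\delta
+C_1A\sum_{u\in I}2^{kv-ku-\tau_k(u)},
\label{Eq:Overlap}
\end{equation}
where $C_1$ is a constant.

To see this, discard the event $\y\notin T$, the tuples in $T$ that have
$\Pr(\y)<\delta2^{-k(s+v)}$, and the event in equation \ref{Eq:Close}. Their
total probability is at most $\varepsilon_k+(n+1)\delta$. By Bayes' theorem the
chain has joint distribution
\[
\nu(d\x)\,\nu(d\x')\,\frac{2^{-2ks}}{\Pr(\y)}
\qquad\text{on}\qquad\y\in\bigl(S(\x)\cap S(\x')\bigr)^k .
\]
For given $\x$ and $\x'$ there are at most $(2^s\omega)^k$ remaining tuples.
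Summing over them gives a density of at most $\omega^k2^{kv}/\delta$ with
respect to $\nu\times\nu$. The remaining pairs with $U=u$ have $\omega<2^{1-u}$,
and they lie within distance $\rho_k(u)$. By equation \ref{Eq:Frostman} their
$\nu\times\nu$ measure is at most $A\rho_k(u)^d=CA2^{-\tau_k(u)}$. This proves
equation \ref{Eq:Overlap}.

\subsection{A Small Distance Shrinks the Next Cover}

Suppose that a $(k,v)$-cover $T$ exists, with $k<n$, and that for some fixed $u$
\begin{equation}
\Pr\bigl(\norm{\x-\x'}>\rho_k(u)\bigr)\le\varepsilon_k+(2n+2)\delta .
\label{Eq:Hypothesis}
\end{equation}
It will be shown that there is then a $(k+1,v')$-cover with
\begin{equation}
v'=v-\frac{\tau_k(u)}{k(k+1)}+C\log A .
\label{Eq:Step}
\end{equation}
The tool is the Loomis--Whitney inequality \cite{LW}: if each of the $k+1$
projections of a finite set of $(k+1)$-tuples, obtained by deleting one entry,
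has at most $P$ members, then the set has at most $P^{(k+1)/k}$ members. Its use
here is a counting analogue of the use of Han's inequality, conditioned on a
coarse version of the source, in \cite{TMD}.

Put $\rho=\rho_k(u)$. Given $\y$, the vectors $\x$ and $\x'$ are independent, so
there is a centre $\x_0(\y)$ with
\[
\Pr\bigl(\norm{\x-\x_0(\y)}>\rho\bigm|\y\bigr)
\le\Pr\bigl(\norm{\x-\x'}>\rho\bigm|\y\bigr).
\]
For tuples of probability zero choose any centre. Tile the input space by cubes
$\mathcal C$ of side $\rho$, and let $T_{\mathcal C}$ consist of the $\y\in T$
whose centre is within distance $\rho$ of $\mathcal C$. Then
\[
\sum_{\mathcal C}|T_{\mathcal C}|\le4^{\dim\x}|T|,\qquad
\nu(\mathcal C)\le CA\rho^d .
\]
By Markov's inequality, with probability at least $1-\delta$ the input lies in a
cube for which $|T_{\mathcal C}|\le CA\rho^d|T|$. Call these cubes good.

Let $T'$ be the union, over good cubes $\mathcal C$, of the sets of
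$(k+1)$-tuples all of whose one-entry deletions lie in $T_{\mathcal C}$. The
Loomis--Whitney inequality gives
\[
|T'|\le\sum_{\mathcal C\text{ good}}|T_{\mathcal C}|^{1+1/k}
\le C\,|T|^{1+1/k}\bigl(A\,2^{-\tau_k(u)}\bigr)^{1/k},
\]
which is the size required by equation \ref{Eq:Step}.

Now generate $k+1$ events from $\x$. Each one-entry deletion, together with
$\x$, has the distribution of $(\y,\x)$. So it lies in $T$ and has its centre
within $\rho$ of $\x$, except with probability at most
$2\varepsilon_k+(2n+2)\delta$. If this holds for all $k+1$ deletions, and $\x$
is in a good cube, then the tuple lies in $T'$. The probability of missing $T'$
is therefore at most $\varepsilon_{k+1}$, as required.

\subsection{Iteration}

To prove equation \ref{Eq:BudgetAll}, start from $v_1=L-s$. Given a
$(k,v_k)$-cover, call $u\in\{0,\dots,s\}$ admissible if
\[
C_1A\,2^{kv_k-ku-\tau_k(u)}>\frac{\delta}{s+1}.
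\]
By equation \ref{Eq:Overlap}, $U$ is inadmissible with probability at most
$\varepsilon_k+(n+2)\delta<1$. So there is a largest admissible value $u_k$, and
with $t_k=\tau_k(u_k)$ it satisfies
\[
u_k+\frac{t_k}k\le v_k+C\log A+\log(s+1).
\]
If $U$ is admissible then $\rho_k(U)\le\rho_k(u_k)$. Together with equation
\ref{Eq:Close}, this verifies equation \ref{Eq:Hypothesis} for $u=u_k$. So for
$k<n$ there is a $(k+1,v_{k+1})$-cover with
$v_{k+1}=v_k-t_k/(k(k+1))+C\log A$. Summing this recursion proves equation
\ref{Eq:BudgetAll}.

To prove equation \ref{Eq:BudgetSharp}, start again from $v_1=L-s$, but use
$u=s$ at every step $k<K$. Equation \ref{Eq:Hypothesis} then follows from
equation \ref{Eq:Close} alone. This gives a $(K,v)$-cover with
\[
v=L-s-\sum_{k<K}\frac{\tau_k(s)}{k(k+1)}+C\log A .
\]
Apply equation \ref{Eq:Overlap} with $k=K$ and $I=\{0,\dots,s\}$, and use
$a\tau_K(u)\ge G_n-(n-K)u$. The result is
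\begin{align*}
\frac12&\le C_1A\,2^{Kv-G_n/a}\sum_{u=0}^s2^{u(n-K-aK)/a}\\
&\le CA\,(s+1)^\chi\,2^{Kv-\left(G_n-(n-K-aK)_+s\right)/a}.
\end{align*}
Taking logarithms and dividing by $K$ proves equation \ref{Eq:BudgetSharp}.
\qed

\section{Necessary Conditions for Attainable Exponents}
\label{App:Region}

Let $(\gamma_1,\dots,\gamma_n)$ be attainable. Since $D^{(m)}$ is
non-increasing in $m$, each $\gamma_m$ may be replaced by
$\max_{i\le m}\gamma_i$, so assume that the $\gamma_m$ are non-decreasing.

For each encoder in the sequence choose $s$ with $\pi_s\ge1/(L+1)$. By equation
\ref{Eq:Reduction}, its flat encoder has $\log A=O(\log L)$ and
$G_m\ge(\gamma_m-o(1))L$. By equation \ref{Eq:BudgetAll} the ratios $s/L$,
$u_k/L$ and $t_k/L$ are bounded. Pass to a subsequence on which they converge,
and from now on write $\sigma$, $u_k$ and $t_k$ for the limits. These are
non-negative, and for $1\le k\le m\le n$ they satisfy
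\begin{equation}
\begin{gathered}
u_k\le\sigma,\qquad\gamma_m\le at_k+(m-k)u_k,\\
\sigma+u_k+\frac{t_k}k+\sum_{i<k}\frac{t_i}{i(i+1)}\le1 .
\end{gathered}
\label{Eq:Limit}
\end{equation}

The $t_k$ can be made non-decreasing. For each $k$ choose $k'\ge k$ to minimise
$t_{k'}$, and put $\tilde t_k=t_{k'}$ and $\tilde u_k=u_{k'}$. The new numbers
again satisfy equation \ref{Eq:Limit}. The first condition is immediate. The
second is inherited from $k'$ when $m\ge k'$, and when $k\le m<k'$ it follows
from $\gamma_m\le\gamma_{k'}\le at_{k'}$. The third is inherited from $k'$,
because $\tilde t_i\le t_i$ for $i<k$, and
\[
\frac{t_{k'}}{k'}+\sum_{i=k}^{k'-1}\frac{t_i}{i(i+1)}
\ge\tilde t_k\left(\frac1{k'}+\frac1k-\frac1{k'}\right)=\frac{\tilde t_k}k .
\]

Now put $\tilde t_0=0$ and $q_k=(\tilde t_k-\tilde t_{k-1})/k\ge0$. Then
\[
\sum_{i\le k}i\,q_i=\tilde t_k,\qquad
\sum_{i\le k}q_i=\frac{\tilde t_k}k+\sum_{i<k}\frac{\tilde t_i}{i(i+1)}
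\le1-\sigma-\tilde u_k .
\]
Increase $q_n$ until $\sigma+\sum_iq_i=1$. For $k<n$ this gives
$\tilde u_k\le\min(\sigma,\sum_{i>k}q_i)$, so equation \ref{Eq:Limit} yields
$\gamma_m\le E_{k,m}$. For $k=m=n$ it yields
$\gamma_n\le a\tilde t_n\le E_{n,n}$. This completes the proof of theorem
\ref{Thm:Region}. \qed

\end{document}
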